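# Optimality conditions of strong stationarity type for hyperbolic Maxwell equations with Bean's law and divergence-free controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of the hyperbolic Maxwell equations with Bean's critical-state law by divergence-free currents, a problem introduced by Yousept. In the known optimality system, the multiplier of Bean's law is subject only to a norm bound. We prove that every local minimizer satisfies both sign conditions of Mignot–Puel type, a localized adjoint energy inequality, and a Hamiltonian balance law, all with one adjoint state. The result holds for bounded Lipschitz domains, bounded measurable coefficients with uniformly positive permittivity and permeability, and initial data in the domain of the Maxwell operator. It needs neither directional differentiability nor assumptions on the free boundary, although the controls have infinite codimension among all sources. Conversely, the system implies the primal first-order condition if the pointwise critical cone is independent of time and the ratio of critical current to electric field strength is bounded where the field is nonzero.

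**Key words.** optimal control, Maxwell equations, Bean's model, strong stationarity, divergence-free controls

## 1. Introduction

A type-II superconductor carries current without loss as long as its magnetic flux lines stay pinned. When the current density reaches a threshold $j_c$, the lines can move and an electric field appears. Bean [1] idealized this behavior by a multivalued relation between the electric field $E$ and the current density $J$. In a bounded Lipschitz domain $\Omega\subset\mathbb R^3$ with outer normal $\nu$, and with $\Sigma:=\Omega\times(0,T)$, the model consists of the Maxwell equations

$$
\begin{cases}
\epsilon E_t-\operatorname{curl}H+J=u,\qquad \mu H_t+\operatorname{curl}E=0&\text{in }\Sigma,\\
E\times\nu=0&\text{on }\partial\Omega\times(0,T),\\
(E,H)(0)=(E_0,H_0)&\text{in }\Omega
\end{cases}\tag{1.1a}
$$

and the constitutive law

$$
|J|\le j_c,\qquad J\cdot E=j_c|E|\qquad\text{a.e. in }\Sigma. \tag{1.1b}
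$$

Here $H$ is the magnetic field, $u$ is the applied current, and $j_c=j_c(x)$ vanishes outside the superconductor. Prigozhin [17] analyzed the eddy current approximation of (1.1). The well-posedness of the hyperbolic system is due to Jochmann [12, 13]; see [23] for more general laws.

### 1.1. The optimal control problem

Let $U:=H^2((0,T),H(\operatorname{div}{=}0))$ and $\kappa>0$. Yousept [22] introduced the problem

$$
\min_{u\in U}\ \mathcal J(u):=\frac12\|E-E_d\|_{L^2(\Sigma)}^2+\frac12\|H-H_d\|_{L^2(\Sigma)}^2+\frac\kappa2\|u\|_U^2\quad\text{subject to (1.1)}. \tag{P}
$$

He proved that it has a solution and derived an optimality system by smoothing (1.1b). His main result [22, Theorem 5.2] provides an adjoint state $(K,Q)$ that satisfies the gradient equation and an a priori bound. The adjoint equation holds up to an additive remainder, about which only a norm estimate is asserted. In particular, $u=0$ satisfies that system with $(K,Q)=0$ for all data. We know of no stronger optimality system for (P).

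Theorem 5.1 below supplies the missing relations under the assumptions of [22]. The adjoint state solves

$$
-\epsilon K_t+\operatorname{curl}Q+\lambda=E-E_d,\qquad -\mu Q_t-\operatorname{curl}K=H-H_d
$$

and has the following properties.

1. $K=0$ where $|J|<j_c$, and $K$ is a nonnegative multiple of $J$ on the biactive set $\{E=0,\ |J|=j_c>0\}$.
2. On a cone of critical directions, $\lambda$ is bounded below by the Hessian of $j_c|\cdot|$ at $E\neq0$ applied to $K$.
3. $(K,Q)$ satisfies a localized energy inequality that retains this Hessian term.
4. The density $\epsilon K\cdot E_t+\mu Q\cdot H_t$ obeys a balance law in all of $\Sigma$, including across free boundaries.

Properties 1 and 2 correspond to the sign conditions of Mignot and Puel [15, 16], and this is what we mean by *strong stationarity type*. The term strong stationarity often also refers to equivalence with the primal first-order condition. We prove that equivalence only under an additional hypothesis (Theorem 5.4).

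For stationary variational inequalities of the second kind, strong stationarity was studied by De los Reyes and Meyer [9] and by Betz and Yousept [2]. The latter paper obtains it for bounded operators and treats stationary Maxwell-type problems by a Yosida approximation. A stationary shielding problem is handled by regularization in [6]. For evolution problems, the closest results are those of Christof [7] on parabolic obstacle problems and of Brokate and Christof [5] on the scalar stop operator. These strong stationarity results rest on directional differentiability and a dense set of controls. Without density, strong stationarity can fail [21]. For (P), no general differentiability result is available, and the controls are orthogonal to $\nabla H_0^1(\Omega)$.

The main new step, in section 4, is to convexify the linearized complementarity relation by oscillations that are almost divergence-free. It builds on the plane waves of compensated compactness [20]. The adjoint equation with a secant coefficient in section 3.1 is related to the averaged adjoint method [19]. Section 3.2 uses a duality gap in the spirit of Brezis and Ekeland [4], together with classical inner variations [11].

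## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the unweighted scalar product and norm of $L^2(\Sigma;\mathbb R^m)$, and set $Y:=L^2(\Sigma;\mathbb R^6)$ and $\mathbb R_+:=[0,\infty)$. The letter $c$ denotes generic constants. The space $H(\operatorname{div}{=}0)$ is the orthogonal complement of $\nabla H^1_0(\Omega)$ in $L^2(\Omega;\mathbb R^3)$, and $\pi$ is the orthogonal projection onto it. This space contains $\operatorname{curl}H(\operatorname{curl})$, and $U$ is dense in $L^2((0,T),H(\operatorname{div}{=}0))$.

**Assumption 2.1.** The coefficients $\epsilon,\mu,j_c\in L^\infty(\Omega)$ satisfy $\epsilon\ge\underline\epsilon>0$, $\mu\ge\underline\mu>0$ and $j_c\ge0$. Moreover, $y_0:=(E_0,H_0)\in H_0(\operatorname{curl})\times H(\operatorname{curl})$ and $(E_d,H_d)\in Y$.

This assumption is in force throughout. It covers the setting of [22], where $j_c$ is a multiple of an indicator function.

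Put $M(v,w):=(\epsilon v,\mu w)$, and let $X$ be $L^2(\Omega;\mathbb R^6)$ with the scalar product $\int_\Omega Mz\cdot z'$. The Maxwell operator

$$
\mathcal A(v,w):=(\epsilon^{-1}\operatorname{curl}w,-\mu^{-1}\operatorname{curl}v),\qquad D(\mathcal A):=H_0(\operatorname{curl})\times H(\operatorname{curl}),
$$

is skew-adjoint in $X$ and generates a unitary group $\{\mathbb T_t\}$. We use the spaces

$$
\mathcal E:=H^1((0,T),X)\cap L^2((0,T),D(\mathcal A)),\qquad Z:=\{z\in\mathcal E: z(0)=0\},\qquad W:=\{v:(v,0)\in Z\}.
$$

For a Lipschitz function $\theta$ on $\overline\Sigma$, we define

$$
\begin{aligned}
L(v,w)&:=(\epsilon v_t-\operatorname{curl}w,\ \mu w_t+\operatorname{curl}v),\\
\Lambda_\theta(v,w)&:=(\epsilon\theta_tv-\nabla\theta\times w,\ \mu\theta_tw+\nabla\theta\times v).
\end{aligned}
$$

Then $L(\theta z)=\theta Lz+\Lambda_\theta z$, and

$$
\Lambda_\theta(v,w)\cdot(v',w')=\theta_t(\epsilon v\cdot v'+\mu w\cdot w')+\nabla\theta\cdot(v\times w'+v'\times w). \tag{2.1}
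$$

Let $\Theta$ be the set of Lipschitz functions $\vartheta\ge0$ on $\overline\Sigma$ with $|\nabla\vartheta|\le\sqrt{\epsilon\mu}\,\vartheta_t$ a.e. By (2.1), the matrix $\Lambda_\vartheta$ is symmetric and positive semidefinite for $\vartheta\in\Theta$.

### 2.1. Known results

We use two abstract theorems.

*Kato's theorem* [18, Theorem IV.4.1]. Let $B$ be maximal monotone in a Hilbert space, $z_0\in D(B)$, and $f$ of class $H^1$ in time. Then $z_t+Bz\ni f$, $z(0)=z_0$, has a unique Lipschitz solution.

*Fan's minimax theorem* [10]. Let $\mathcal P$ be a nonempty weakly compact convex subset of a Hilbert space, and let $\mathcal V$ be a nonempty convex set. Suppose that $\Psi:\mathcal P\times\mathcal V\to\mathbb R$ is continuous and affine in its first argument and convex in its second. Then $\max_{\mathcal P}\inf_{\mathcal V}\Psi=\inf_{\mathcal V}\max_{\mathcal P}\Psi$.

**Lemma 2.2.** *For $r,G\in Y$, put*

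$$
e(t):=\int_0^t\mathbb T_{t-s}M^{-1}r(s)\,ds,\qquad p(t):=\int_t^T\mathbb T_{t-s}M^{-1}G(s)\,ds.
$$

*Then, for all $t\in[0,T]$ and $\vartheta\in\Theta$,*

$$
\|e(t)\|_X^2=2\int_0^t\!\!\int_\Omega r\cdot e,\qquad \langle G,e\rangle=\langle p,r\rangle,\qquad \tfrac12\langle\Lambda_\vartheta p,p\rangle\le\langle G,\vartheta p\rangle .
$$

*Proof.* By density we may take $r,G\in C_c^\infty((0,T),X)$. Then $e,p\in\mathcal E$, $Le=r$, $-Lp=G$, and $e(0)=p(T)=0$. The two identities follow from the skew-adjointness of $\mathcal A$. For $p=(K,Q)$, Green's formula applied to $\vartheta K$ and $Q$ gives

$$
\int_\Omega\vartheta\,(K\cdot\operatorname{curl}Q-Q\cdot\operatorname{curl}K)=\int_\Omega\nabla\vartheta\cdot(K\times Q).
$$

Hence $\langle G,\vartheta p\rangle=\frac12\langle\Lambda_\vartheta p,p\rangle+\frac12\int_\Omega\vartheta(\cdot,0)Mp(0)\cdot p(0)$. ∎

We need the well-posedness result of [12, 13] with sources in both Maxwell equations.

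**Lemma 2.3.** *For each $f\in Y$ there is a unique pair $(y,J)$, with $y=(E,H)\in C([0,T],X)$, that satisfies (1.1b) and*

$$
y(t)=\mathbb T_ty_0+\int_0^t\mathbb T_{t-s}M^{-1}\big(f-(J,0)\big)(s)\,ds .
$$

*The map $S:f\mapsto y$ is Lipschitz from $Y$ to $C([0,T],X)$. If $f\in H^1((0,T),X)$, then $y\in\mathcal E$ and $Ly+(J,0)=f$.*

*Proof.* The functional $(E,H)\mapsto\int_\Omega j_c|E|$ is convex and continuous on $X$. Its subdifferential consists of the pairs $(\epsilon^{-1}J,0)$ with $J$ as in (1.1b). The sum of this bounded, everywhere defined operator and $-\mathcal A$ is maximal monotone [3, Corollaire 2.7]. Kato's theorem therefore gives existence and regularity for $f\in H^1((0,T),X)$.

Lemma 2.2 and the monotonicity of (1.1b) give the Lipschitz estimate for any two solutions. This implies uniqueness of $y$, and then of $J$. For general $f$, approximate $f$ by smooth sources. The states converge uniformly and a subsequence of the currents converges weakly, so both $|J|\le j_c$ and $\int_\Sigma(j_c|E|-J\cdot E)=0$ pass to the limit. ∎

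## 3. Sensitivity analysis

Fix $\bar u\in U$; it need not be optimal in this section. Let $\bar f:=(\bar u,0)$ and $\bar y=(\bar E,\bar H):=S(\bar f)$, let $\bar J$ be the associated current, and put

$$
g:=(\bar E-E_d,\ \bar H-H_d).
$$

Set $n:=\bar J/j_c$ where $j_c>0$, and $n:=0$ elsewhere. We partition $\Sigma$ and define the *pointwise critical cone* $C(x,t)\subset\mathbb R^3$ as follows.

| Set | Definition | $C(x,t)$ |
|---|---|---|
| $\Sigma_0$ | $j_c=0$ | $\mathbb R^3$ |
| $\Sigma_{\rm i}$ (inactive) | $\lvert\bar J\rvert<j_c$ | $\{0\}$ |
| $\Sigma_{\rm b}$ (biactive) | $\lvert\bar J\rvert=j_c>0,\ \bar E=0$ | $\mathbb R_+n$ |
| $\Sigma_{\rm a}$ (active) | $j_c>0,\ \bar E\ne0$ | $\mathbb R^3$ |

On $\Sigma_{\rm a}$ we have $n=\bar E/|\bar E|$, and we write $v^\perp:=v-(v\cdot n)n$. The Hessian form and the *cone of critical directions* are

$$
q(v,v'):=\int_{\Sigma_{\rm a}}\frac{j_c}{|\bar E|}\,v^\perp\cdot v'^\perp,
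$$

$$
\mathcal C:=\Big\{v\in L^2(\Sigma;\mathbb R^3):\ v\in C\text{ a.e.},\ \int_{\Sigma_{\rm a}}\frac{j_c}{|\bar E|}\operatorname{dist}(v,\mathbb R_+n)^2<\infty\Big\}.
$$

The cone $\mathcal C$ is convex. Since $|v^\perp|\le\operatorname{dist}(v,\mathbb R_+n)$, we have $q(v,v)<\infty$ for $v\in\mathcal C$.

### 3.1. Secant adjoint states

Let $\mathcal P$ be the set of all $p=(K,Q)\in Y$ such that

$$
\tfrac12\langle\Lambda_\vartheta p,p\rangle+q(\vartheta K,K)\le\langle g,\vartheta p\rangle\qquad\forall\vartheta\in\Theta. \tag{3.1}
$$

**Lemma 3.1.** *The set $\mathcal P$ is nonempty, convex and weakly compact. Every $p=(K,Q)\in\mathcal P$ satisfies $q(K,K)<\infty$ and*

$$
\|p(t)\|_X\le\int_t^T\|M^{-1}g(s)\|_X\,ds\qquad\text{for a.e. }t\in(0,T). \tag{3.2}
$$

*Proof.* Clearly $0\in\mathcal P$. The left side of (3.1) is convex in $p$, and it is lower semicontinuous by Fatou's lemma. The weight $\vartheta=1+t$ bounds $\|p\|$ and $q(K,K)$. This proves all assertions except (3.2).

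Now take $\vartheta(s)=\min\{1,(s-t)^+/\delta\}$ and let $\delta\downarrow0$. For a.e. $t$ we get

$$
\tfrac12\|p(t)\|_X^2\le m(t):=\int_t^T\|M^{-1}g\|_X\|p\|_X\,ds .
$$

Thus $-m'\le\|M^{-1}g\|_X\sqrt{2m}$ and $m(T)=0$. Integration gives (3.2). ∎

It follows that $\sigma(r):=\max_{p\in\mathcal P}\langle p,r\rangle$ is a Lipschitz function on $Y$. The next estimate takes the place of a derivative of $S$.

**Lemma 3.2.** *For all $f_1,f_2\in Y$,*

$$
\limsup_{\tau\downarrow0}\ \tau^{-1}\big\langle g,\ S(\bar f+\tau f_1)-S(\bar f+\tau f_2)\big\rangle\le\sigma(f_1-f_2).
$$

*Proof.* Let $y_i=(E_i,H_i):=S(\bar f+\tau f_i)$, with currents $J_i$. Put $e:=E_1-E_2$, $d:=J_1-J_2$ and $\alpha:=\tau^4$.

*Step 1: a secant matrix.* Where $j_c>0$, define

$$
m:=\frac{J_1+J_2}2,\qquad \rho:=\alpha+\frac{|E_1|+|E_2|}{2j_c},\qquad \ell:=\frac{|E_1|-|E_2|}{j_c}\,m .
$$

By (1.1b) we have $E_i=|E_i|J_i/j_c$, and hence $e+\alpha d=\rho d+\ell$. Since $E_i\ne0$ forces $|J_i|=j_c$, we also have

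$$
\ell\cdot d=\frac{(|E_1|-|E_2|)(|J_1|^2-|J_2|^2)}{2j_c}\ge0.
$$

Define

$$
D_\tau:=\frac1\rho\Big(I-\frac{\ell\,\ell^T}{|\ell|^2+\rho\,\ell\cdot d}\Big),
$$

where the inner fraction is read as zero if $\ell=0$. On $\Sigma_0$, where $d=0$, put $D_\tau:=0$. Then $D_\tau$ is measurable and symmetric, and

$$
0\le D_\tau\le\alpha^{-1}I,\qquad D_\tau(e+\alpha d)=d\qquad\text{a.e. in }\Sigma. \tag{3.3}
$$

Since $\ell$ is a multiple of $m$ and $|m|\le j_c$, we have on $\Sigma_{\rm a}$

$$
D_\tau k\cdot k\ge|\beta_\tau\times k|^2\quad\forall k\in\mathbb R^3,\qquad\text{where }\beta_\tau:=\frac{m}{j_c\sqrt\rho}. \tag{3.4}
$$

*Step 2: duality.* As $D_\tau$ is bounded, the Volterra equation

$$
p_\tau(t)=\int_t^T\mathbb T_{t-s}M^{-1}\big(g-(D_\tau K_\tau,0)\big)(s)\,ds
$$

has a solution $p_\tau=(K_\tau,Q_\tau)\in C([0,T],X)$. Lemma 2.2 gives

$$
\tfrac12\langle\Lambda_\vartheta p_\tau,p_\tau\rangle+\langle\vartheta D_\tau K_\tau,K_\tau\rangle\le\langle g,\vartheta p_\tau\rangle\qquad\forall\vartheta\in\Theta. \tag{3.5}
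$$

With $\vartheta=1+t$, this bounds $\|p_\tau\|$ and $\langle D_\tau K_\tau,K_\tau\rangle$ uniformly in $\tau$. The duality identity in Lemma 2.2 and (3.3) yield

$$
\langle g,y_1-y_2\rangle-\tau\langle p_\tau,f_1-f_2\rangle=\langle K_\tau,D_\tau e-d\rangle=-\alpha\langle K_\tau,D_\tau d\rangle. \tag{3.6}
$$

The modulus of the right side is at most $\alpha^{1/2}\langle D_\tau K_\tau,K_\tau\rangle^{1/2}\|d\|\le c\tau^2$.

*Step 3: the limit.* Take a sequence $\tau\downarrow0$ that realizes the upper limit. Along a subsequence, $p_\tau\rightharpoonup p=(K,Q)$ in $Y$ and $E_1,E_2\to\bar E$ a.e. Then $J_1,J_2\to\bar J$ a.e. on $\Sigma_{\rm a}$, and so $\beta_\tau\to\beta:=(j_c/|\bar E|)^{1/2}n$ there.

By Egorov's theorem, $\Sigma_{\rm a}$ is, up to a null set, an increasing union of sets on which $\beta$ is bounded and $\beta_\tau\to\beta$ uniformly. On each of them $\beta_\tau\times K_\tau\rightharpoonup\beta\times K$ in $L^2$. Hence (3.4) implies

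$$
\liminf\,\langle\vartheta D_\tau K_\tau,K_\tau\rangle\ge\int_{\Sigma_{\rm a}}\vartheta|\beta\times K|^2=q(\vartheta K,K).
$$

Since $\Lambda_\vartheta\ge0$, we can pass to the limit in (3.5) and obtain $p\in\mathcal P$. Dividing (3.6) by $\tau$ proves the claim. ∎

### 3.2. Variations of the state

Let

$$
\mathcal T:=\{\zeta\in L^\infty(\Sigma;\mathbb R^3):\ \zeta\cdot n=0\text{ a.e. on }\Sigma_{\rm a},\ \ \zeta\cdot n\le0\text{ a.e. on }\Sigma_{\rm b}\}.
$$

A *variation* is a triple $(z,\zeta,\theta)$ with $z=(v,w)\in Z$, $v\in\mathcal C$, $\zeta\in\mathcal T$ and $\theta\in C_c^\infty(\mathbb R^3\times(0,T))$. Its entries perturb the fields, the current and the time variable, respectively. The variations form a convex cone. To each of them we assign the source

$$
b(z,\zeta,\theta):=Lz+(j_c\zeta,0)+\theta\bar f_t+\Lambda_\theta\bar y_t\in Y
$$

and the defects

$$
\Gamma_{\rm a}(v,\zeta):=\int_{\Sigma_{\rm a}}\frac{j_c}{2|\bar E|}\big|v^\perp-|\bar E|\zeta\big|^2,\qquad \Gamma_{\rm b}(v,\zeta):=\int_{\Sigma_{\rm b}}j_c|\zeta\cdot v|,\qquad \Gamma:=\Gamma_{\rm a}+\Gamma_{\rm b}.
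$$

**Lemma 3.3.** *There is a constant $c$ such that every variation satisfies, with $b=b(z,\zeta,\theta)$,*

$$
\limsup_{\tau\downarrow0}\Big\|\frac{S(\bar f+\tau b)-\bar y}{\tau}-z-\theta\bar y_t\Big\|\le c\,\Gamma(v,\zeta)^{1/2}.
$$

*Proof. Step 1: the gap in Bean's law.* Let $n_\tau$ be the projection of $n+\tau\zeta$ onto the closed unit ball. Then $|n_\tau-n|\le\tau|\zeta|$, and $(n_\tau-n)/\tau\to\zeta$ a.e. because $\zeta\in\mathcal T$. Put $E_\tau:=\bar E+\tau v$ and

$$
G_\tau:=j_c\big(|E_\tau|-n_\tau\cdot E_\tau\big)\ge0 .
$$

We claim that

$$
\tau^{-2}\int_\Sigma G_\tau\to\Gamma(v,\zeta). \tag{3.7}
$$

On $\Sigma_0\cup\Sigma_{\rm i}$ we have $G_\tau=0$. On $\Sigma_{\rm b}$ we have $v=|v|n$, so $G_\tau=\tau j_c|v|\,n\cdot(n-n_\tau)$. There $\tau^{-2}G_\tau$ tends to $j_c|\zeta\cdot v|$ and is bounded by $j_c|v||\zeta|$.

On $\Sigma_{\rm a}$ we have $|n_\tau|=1$. Wherever $E_\tau\neq0$, it follows that

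$$
G_\tau=\frac{j_c}2|E_\tau|\,\Big|\frac{E_\tau}{|E_\tau|}-n_\tau\Big|^2. \tag{3.8}
$$

The derivative of $E_\tau/|E_\tau|$ at $\tau=0$ is $v^\perp/|\bar E|$. So $\tau^{-2}G_\tau$ converges pointwise to the integrand of $\Gamma_{\rm a}$.

To find a majorant on $\Sigma_{\rm a}$, let $\phi(a):=|a|-n\cdot a$. This function is sublinear and vanishes on $\mathbb R_+n$. The inequality $2|\bar E||\bar E+a|\le|\bar E|^2+|\bar E+a|^2$ gives $\phi(\bar E+a)\le|a|^2/(2|\bar E|)$. Subtracting from $v$ its projection onto $\mathbb R_+n$, we deduce

$$
\phi(E_\tau)\le\tau^2\operatorname{dist}(v,\mathbb R_+n)^2/(2|\bar E|).
$$

Thus (3.8) yields, for $\tau\le1$,

$$
G_\tau\le 2j_c\phi(E_\tau)+j_c|E_\tau||n-n_\tau|^2\le\tau^2j_c\Big(\frac{\operatorname{dist}(v,\mathbb R_+n)^2}{|\bar E|}+(|\bar E|+|v|)|\zeta|^2\Big).
$$

Since $v\in\mathcal C$, dominated convergence proves (3.7).

*Step 2: the change of time.* For small $\tau$, the map $\Phi_\tau(x,t):=(x,t+\tau\theta(x,t))$ is a diffeomorphism of $\Sigma$. Its Jacobian is $1+\tau\theta_t$, and it is the identity near $t=0$ and $t=T$. Composition with $\Phi_\tau$ is uniformly bounded on $L^2(\Sigma)$ and converges strongly to the identity. If $F,F_t\in L^2(\Sigma)$, then

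$$
\tau^{-1}(F\circ\Phi_\tau-F)=\theta\int_0^1F_t\circ\Phi_{s\tau}\,ds\to\theta F_t\quad\text{in }L^2(\Sigma). \tag{3.9}
$$

For $y\in\mathcal E$ we have $y\circ\Phi_\tau\in\mathcal E$ and

$$
L(y\circ\Phi_\tau)=(Ly)\circ\Phi_\tau+\tau\Lambda_\theta(y_t\circ\Phi_\tau). \tag{3.10}
$$

Indeed, for finite sums $\sum_ia_i(t)y_i(x)$ with $a_i$ smooth and $y_i\in D(\mathcal A)$, the product rule gives (3.10) and $\|y\circ\Phi_\tau\|_{\mathcal E}\le c\|y\|_{\mathcal E}$. Such sums are dense in $\mathcal E$.

Set $\hat y=(\hat E,\hat H):=(\bar y+\tau z)\circ\Phi_\tau$ and $\hat J:=j_c\,(n_\tau\circ\Phi_\tau)$. Then $\hat y(0)=y_0$ and $|\hat J|\le j_c$. By (3.9) and (3.10),

$$
\hat y=\bar y+\tau(z+\theta\bar y_t)+o(\tau),\qquad \hat f:=L\hat y+(\hat J,0)=\bar f+\tau b+o(\tau)\qquad\text{in }Y. \tag{3.11}
$$

*Step 3: comparison.* Let $(E,H):=S(\hat f)$, with current $J$. From (1.1b) and $|\hat J|\le j_c$ we get

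$$
(\hat J-J)\cdot(E-\hat E)\le j_c|\hat E|-\hat J\cdot\hat E=G_\tau\circ\Phi_\tau .
$$

By Lemma 2.2,

$$
\|S(\hat f)-\hat y\|_{C([0,T],X)}^2\le2\int_\Sigma G_\tau\circ\Phi_\tau\le 2(1+O(\tau))\int_\Sigma G_\tau.
$$

The assertion follows from (3.7), (3.11) and the Lipschitz continuity of $S$. ∎

## 4. Analysis of the divergence-free constraint

The function $\Gamma_{\rm a}^{1/2}$ is convex in $(v,\zeta)$. The term $\Gamma_{\rm b}$ measures the violation of a complementarity relation and is not convex. To remove it, we write a variation as the mean of two almost complementary variations. The difference of their sources must be almost divergence-free, so that a control can produce it. The next lemma achieves this. It uses the fact that any two vectors in $\mathbb R^3$ have a common unit normal.

**Lemma 4.1.** *Let $v\in H^1((0,T),L^2(\Omega;\mathbb R^3))$, and let $d\in L^2(\Sigma;\mathbb R^3)$ be of the form $d=\gamma v$ with a measurable scalar function $\gamma$. For every measurable $B\subset\Sigma$ there are $\chi_k\in C_c^\infty(\Sigma)$ with $|\chi_k|\le1$ such that*

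$$
\chi_k^2\to\mathbf 1_B\quad\text{a.e. in }\Sigma,\qquad \big\|(I-\pi)\big(\epsilon(\chi_kv)_t+\chi_kd\big)\big\|\to0 .
$$

*Proof.* Let $\eta>0$. It suffices to find $\chi\in C_c^\infty(\Sigma)$ with $|\chi|\le1$ and

$$
\|\chi^2-\mathbf 1_B\|_{L^1(\Sigma)}<(1+|\Sigma|)\eta,\qquad\big\|(I-\pi)\big(\epsilon(\chi v)_t+\chi d\big)\big\|<\eta. \tag{4.1}
$$

*Step 1: the direction of oscillation.* Fix $\omega_0\in C_c^\infty(0,1)$ with $0\le\omega_0\le1$ and $\int_0^1(1-\omega_0^2)<\eta$. For $N\in\mathbb N$, put $\delta:=T/N$, $t_i:=i\delta$ and $I_i:=(t_{i-1},t_i)$. Define $\omega(t):=\omega_0((t-t_{i-1})/\delta)$ on $I_i$, and

$$
a:=\epsilon(\omega v)_t+\omega d .
$$

Let $v^N$ be the piecewise affine interpolant of $v$ at the nodes $t_i$. Its derivative is the piecewise mean of $v_t$, and $v-v^N$ vanishes at the nodes. By Poincaré's inequality,

$$
\delta^{-1}\|v-v^N\|\le\|(v-v^N)_t\|\to0\qquad\text{as }N\to\infty. \tag{4.2}
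$$

Choose measurable unit vectors $\xi_i(x)$ orthogonal to both $v(x,t_{i-1})$ and $v(x,t_i)$, and set $\xi(x,t):=\xi_i(x)$ for $t\in I_i$. Then $\xi\cdot v^N=\xi\cdot v^N_t=0$, and therefore

$$
|a\cdot\xi|\le\epsilon\big(\delta^{-1}\|\omega_0'\|_\infty|v-v^N|+|(v-v^N)_t|\big)+\min\{|d|,\,|\gamma||v-v^N|\}.
$$

The first summand tends to zero in $L^2(\Sigma)$ by (4.2). So does the second, since it tends to zero in measure and is bounded by $|d|$.

Let $B_i$ be the set of $x\in\Omega$ for which the mean of $\mathbf 1_B(x,\cdot)$ over $I_i$ exceeds $1/2$, and put $B^N:=\bigcup_iB_i\times I_i$. These means converge to $\mathbf 1_B$ in $L^1(\Sigma)$, so $|B\triangle B^N|\to0$. We now fix $N$ such that

$$
|B\triangle B^N|<\eta,\qquad\|a\cdot\xi\|<\eta. \tag{4.3}
$$

After a uniformly small change of the unit fields $\xi_i$, which preserves (4.3), we may assume that each takes only finitely many values.

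*Step 2: plane waves.* Let $s(r):=\operatorname{sign}\sin r$, and let $s_1$ be a bounded primitive of $s$. For a constant unit vector $e$ and $F\in L^2(\Omega;\mathbb R^3)$ with $F\cdot e=0$, we claim that

$$
(I-\pi)\big(s(l\,e\cdot x)F\big)\to0\quad\text{in }L^2(\Omega)\text{ as }l\to\infty. \tag{4.4}
$$

By density, we may assume that $F$ is smooth and compactly supported. Since $e\times(F\times e)=F$,

$$
s(l\,e\cdot x)F=\operatorname{curl}\big(l^{-1}s_1(l\,e\cdot x)\,F\times e\big)-l^{-1}s_1(l\,e\cdot x)\operatorname{curl}(F\times e).
$$

The first term is divergence-free and the second tends to zero. This proves (4.4).

Put $\psi_l(x,t):=\mathbf 1_{B_i}(x)\,s(l\,\xi_i(x)\cdot x)$ for $t\in I_i$. Then $\psi_l^2=\mathbf 1_{B^N}$ a.e. For a.e. $t\in I_i$, apply (4.4) to the restrictions of $\mathbf 1_{B_i}\big(a-(a\cdot\xi)\xi\big)(\cdot,t)$ to the finitely many level sets of $\xi_i$, each extended by zero. Dominated convergence in $t$ gives

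$$
\limsup_{l\to\infty}\|(I-\pi)(\psi_la)\|\le\|a\cdot\xi\|<\eta .
$$

*Step 3: smoothing.* The function $\chi:=\omega\psi_l$ satisfies $\epsilon(\chi v)_t+\chi d=\psi_la$, because $\omega$ vanishes near the nodes. Hence it satisfies (4.1) for large $l$. Fix such an $l$. On each $I_i$, approximate the spatial function $\psi_l$ a.e. by functions in $C_c^\infty(\Omega)$ with values in $[-1,1]$. By dominated convergence, the strict inequalities (4.1) persist. ∎

Every local minimizer $\bar u$ of (P) in $U$ satisfies the primal condition

$$
\limsup_{\tau\downarrow0}\frac{\mathcal J(\bar u+\tau h)-\mathcal J(\bar u)}\tau\ge0\qquad\forall h\in U. \tag{4.5}
$$

Since $S$ is Lipschitz,

$$
\mathcal J(\bar u+\tau h)-\mathcal J(\bar u)=\tau\kappa(\bar u,h)_U+\big\langle g,S(\bar f+\tau(h,0))-\bar y\big\rangle+O(\tau^2). \tag{4.6}
$$

For $h\in U$ and a variation $(z,\zeta,\theta)$, define

$$
\mathcal F(h,z,\zeta,\theta):=\kappa(\bar u,h)_U+\langle g,z+\theta\bar y_t\rangle+\sigma\big((h,0)-b(z,\zeta,\theta)\big).
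$$

**Lemma 4.2.** *If (4.5) holds, then there is $c_0\geq0$ such that*

$$
\mathcal F(h,z,\zeta,\theta)\ge-c_0\,\Gamma_{\rm a}(v,\zeta)^{1/2}
$$

*for all $h\in U$ and all variations $(z,\zeta,\theta)$.*

*Proof.* Add and subtract $S(\bar f+\tau b(z,\zeta,\theta))$ in (4.6). Condition (4.5) for the direction $h$, together with Lemmas 3.2 and 3.3, gives

$$
\mathcal F(h,z,\zeta,\theta)\ge-c_0\big(\Gamma_{\rm a}(v,\zeta)+\Gamma_{\rm b}(v,\zeta)\big)^{1/2}, \tag{4.7}
$$

with $c_0$ independent of $(h,z,\zeta,\theta)$.

Let $\zeta^\parallel:=(\zeta\cdot n)n$ on $\Sigma_{\rm b}\cap\{v\ne0\}$, and $\zeta^\parallel:=0$ elsewhere. On that set $n=v/|v|$, so $d:=-j_c\zeta^\parallel$ is a scalar multiple of $v$. Take $\chi_k$ from Lemma 4.1 with $B=\Sigma_{\rm b}$, and put

$$
v_k:=\chi_kv\in W,\qquad\zeta_k:=-\chi_k\zeta^\parallel.
$$

Since $H(\operatorname{curl})$ is dense in $L^2(\Omega;\mathbb R^3)$, there is $w_k\in H^1((0,T),H(\operatorname{curl}))$ with $w_k(0)=0$ and

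$$
\|\mu\partial_tw_k+\operatorname{curl}v_k\|\le1/k.
$$

The field $\pi(\epsilon\partial_tv_k+j_c\zeta_k)-\operatorname{curl}w_k$ belongs to $L^2((0,T),H(\operatorname{div}{=}0))$. Choose $h_k\in U$ within $L^2$-distance $1/k$ of it. With $z_k:=(v_k,w_k)\in Z$, Lemma 4.1 shows that

$$
\|(h_k,0)-Lz_k-(j_c\zeta_k,0)\|\to0. \tag{4.8}
$$

Both triples $(z\pm z_k,\zeta\pm\zeta_k,\theta)$ are variations. Indeed, $v\pm v_k=(1\pm\chi_k)v$ with $0\le1\pm\chi_k\le2$. Moreover, $\zeta$ is changed only on $\Sigma_{\rm b}\cap\{v\neq0\}$, where $(\zeta\pm\zeta_k)\cdot n=(1\mp\chi_k)\,\zeta\cdot n\le0$. Since $\chi_k\to0$ a.e. on $\Sigma_{\rm a}$ and $\chi_k^2\to1$ a.e. on $\Sigma_{\rm b}$, dominated convergence gives

$$
\begin{aligned}
\Gamma_{\rm a}(v\pm v_k,\zeta\pm\zeta_k)&\to\Gamma_{\rm a}(v,\zeta),\\
\Gamma_{\rm b}(v\pm v_k,\zeta\pm\zeta_k)&=\int_{\Sigma_{\rm b}}(1-\chi_k^2)\,j_c|\zeta\cdot v|\to0 .
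\end{aligned}
$$

The sequences $h_k$ and $z_k$ may be unbounded. However, their contributions to the linear part of $\mathcal F$ cancel when we average over the two signs. By (4.8) and the Lipschitz continuity of $\sigma$,

$$
\mathcal F(h,z,\zeta,\theta)=\lim_{k\to\infty}\ \frac12\sum_\pm\mathcal F(h\pm h_k,\ z\pm z_k,\ \zeta\pm\zeta_k,\ \theta).
$$

Applying (4.7) to both summands completes the proof. ∎

## 5. Optimality system for (P)

We can now prove the main result. We keep the notation of section 3.

**Theorem 5.1.** *Let Assumption 2.1 hold. Let $\bar u\in U$ be a local minimizer of (P) or, more generally, satisfy (4.5). Then there exist $p=(K,Q)\in L^\infty((0,T),X)$ and $\lambda\in W^*$ with the following properties.*

*(a) Adjoint equation:*
$$\langle p,Lz\rangle+\lambda(v)=\langle g,z\rangle\qquad\forall z=(v,w)\in Z.$$

*(b) Gradient equation:*
$$\kappa(\bar u,h)_U+\langle K,h\rangle=0\qquad\forall h\in U.$$

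*(c) Sign condition on the adjoint state:*
$$K=0\ \text{ a.e. on }\Sigma_{\rm i},\qquad K\in\mathbb R_+\bar J\ \text{ a.e. on }\Sigma_{\rm b},\qquad q(K,K)<\infty.$$

*(d) Sign condition on the multiplier:*
$$\lambda(v)\ge q(K,v)=\int_{\Sigma_{\rm a}}\frac{j_c}{|\bar E|}K^\perp\cdot v^\perp\qquad\forall v\in W\cap\mathcal C.$$

*(e) Energy inequality: for all $\vartheta\in\Theta$,*
$$\int_\Sigma\Big(\frac{\vartheta_t}2\big(\epsilon|K|^2+\mu|Q|^2\big)+\nabla\vartheta\cdot(K\times Q)\Big)+\int_{\Sigma_{\rm a}}\vartheta\frac{j_c}{|\bar E|}|K^\perp|^2\le\langle g,\vartheta p\rangle.$$

*(f) Hamiltonian balance law:*
$$\partial_t\big(\epsilon K\cdot\bar E_t+\mu Q\cdot\bar H_t\big)+\operatorname{div}\big(\bar E_t\times Q+K\times\bar H_t\big)=K\cdot\bar u_t-g\cdot\bar y_t$$
*in the sense of distributions on $\mathbb R^3\times(0,T)$, where all fields are extended by zero outside $\Omega$.*

*Proof.* Let $\mathcal V$ be the convex cone of all $(h,z,\zeta,\theta)$ such that $h\in U$ and $(z,\zeta,\theta)$ is a variation. On $\mathcal P\times\mathcal V$, consider

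$$
\Psi:=\kappa(\bar u,h)_U+\langle g,z+\theta\bar y_t\rangle+\big\langle p,(h,0)-b(z,\zeta,\theta)\big\rangle+c_0\Gamma_{\rm a}(v,\zeta)^{1/2}.
$$

This function is continuous and affine in $p$. It is convex on $\mathcal V$, because $b$ is linear and $\Gamma_{\rm a}^{1/2}$ is a seminorm. Lemma 4.2 says that $\inf_{\mathcal V}\max_{\mathcal P}\Psi\ge0$. By Lemma 3.1 and Fan's theorem, there is a single $p=(K,Q)\in\mathcal P$ with

$$
\Psi(p;h,z,\zeta,\theta)\ge0\qquad\forall(h,z,\zeta,\theta)\in\mathcal V. \tag{5.1}
$$

Membership in $\mathcal P$ gives (e), $q(K,K)<\infty$ and $p\in L^\infty((0,T),X)$. The other assertions follow by testing (5.1).

The choice $(\pm h,0,0,0)$ gives (b). The choice $(0,0,0,\pm\theta)$ gives

$$
\langle p,\Lambda_\theta\bar y_t\rangle=\langle g,\theta\bar y_t\rangle-\langle K,\theta\bar u_t\rangle,
$$

which is (f) by (2.1).

Next take $(0,0,\zeta,0)$ with $\zeta\in\mathcal T$ vanishing on $\Sigma_{\rm a}$. Then $\langle K,j_c\zeta\rangle\le0$. The bounded field $\zeta$ is arbitrary on $\Sigma_{\rm i}$, and on $\Sigma_{\rm b}$ it is subject only to $\zeta\cdot n\le0$. This proves (c).

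The choice $(0,\pm(0,w),0,0)$ shows that $\langle p,L(0,w)\rangle=\langle g,(0,w)\rangle$ whenever $(0,w)\in Z$. Hence (a) holds with

$$
\lambda(v):=\langle\bar E-E_d,v\rangle-\langle K,\epsilon v_t\rangle-\langle Q,\operatorname{curl}v\rangle, \tag{5.2}
$$

and this functional is bounded on $W$.

Finally, let $v\in W\cap\mathcal C$. Define $\zeta^l\in\mathcal T$ by

$$
\zeta^l:=v^\perp/|\bar E|\ \text{ on }\Sigma_{\rm a}\cap\{|v^\perp|\le l|\bar E|\},\qquad\zeta^l:=0\ \text{ elsewhere}. \tag{5.3}
$$

Testing with $(0,(v,0),\zeta^l,0)$ gives

$$
\lambda(v)\ge\langle K,j_c\zeta^l\rangle-c_0\Gamma_{\rm a}(v,\zeta^l)^{1/2}.
$$

Since $q(v,v)$ and $q(K,K)$ are finite, the right side tends to $q(K,v)$ as $l\to\infty$. This proves (d). ∎

**Corollary 5.2.** *Let $(p,\lambda)$ satisfy (a)–(f).*

*(i) The fields $\pi K$ and $Q$ are uniquely determined by (a) and (b).*

*(ii) If $v\in W$ vanishes on $\Sigma_{\rm i}\cup\Sigma_{\rm b}$ and $\int_{\Sigma_{\rm a}}j_c|v|^2/|\bar E|<\infty$, then $\lambda(v)=q(K,v)$. In particular, $\lambda(\varphi\bar E)=0$ for all $\varphi\in C_c^\infty(\Sigma)$.*

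*(iii) The optimality system of [22, Theorem 5.2] holds, and the factor $\sqrt{8T}$ in its adjoint estimate improves to $\sqrt T$:*
$$\|p\|_{L^\infty((0,T),X)}\le\sqrt T\,\max\{\underline\epsilon^{-1/2},\underline\mu^{-1/2}\}\,\|g\|.$$

*Proof.* (i) Equation (b) determines $\pi K$ by density. Equation (a) with $v=0$ reads

$$
\langle Q,\mu w_t\rangle=\langle\bar H-H_d,w\rangle+\langle\pi K,\operatorname{curl}w\rangle,
$$

and the admissible $w_t$ are dense in $L^2(\Sigma;\mathbb R^3)$.

(ii) Apply (d) to $\pm v$, and note that $(\varphi\bar E)^\perp=0$.

(iii) The estimate follows from (3.2). The remainder in [22] is $p(t)-\int_t^T\mathbb T_{t-s}M^{-1}g(s)\,ds$. Its norm in $X$ is at most $\|p\|_{L^\infty((0,T),X)}+\|M^{-1}g\|_{L^1((0,T),X)}$, as required there. The remaining conditions are the state equation and (b). ∎

Further restrictions on the control, such as support in a coil, may exclude the fields $h_k$ used in Lemma 4.2. A weaker system still follows by partitioning the biactive set, as is customary for complementarity constraints [14].

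**Corollary 5.3.** *Let $\bar u$ be a local minimizer of $\mathcal J$ over a convex set $U_{\rm ad}\subset U$, and let $B\subset\Sigma_{\rm b}$ be measurable. Then there are $p=(K,Q)\in L^\infty((0,T),X)$ and $\lambda\in W^*$, possibly depending on $B$, that satisfy (a), (e), (f) and the following conditions:*

- *$\kappa(\bar u,u-\bar u)_U+\langle K,u-\bar u\rangle\ge0$ for all $u\in U_{\rm ad}$;*
- *$K=0$ on $\Sigma_{\rm i}$, $K\in\mathbb R\bar J$ on $\Sigma_{\rm b}$, and $K\cdot\bar J\ge0$ on $B$, almost everywhere;*
- *$\lambda(v)\ge q(K,v)$ for all $v\in W\cap\mathcal C$ that vanish on $B$.*

*Proof.* Inequality (4.7) holds for $h\in\mathbb R_+(U_{\rm ad}-\bar u)$. The variations with $v=0$ on $B$ and $\zeta\cdot n=0$ on $\Sigma_{\rm b}\setminus B$ form a convex cone on which $\Gamma_{\rm b}=0$. Repeat the proof of Theorem 5.1 with $\mathcal V$ replaced by the product of these two cones. ∎

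### 5.1. A converse result

Under the following hypothesis, Theorem 5.1 contains all the information in the primal first-order condition. The hypothesis requires no spatial regularity of the biactive set or of $\bar J$.

**Theorem 5.4.** *Let Assumption 2.1 hold and let $\bar u\in U$. Suppose that $j_c/|\bar E|$ is essentially bounded on $\Sigma_{\rm a}$ and that, up to a null set, $C(x,t)=C(x)$ is independent of $t$. Then the following are equivalent:*

1. *Condition (4.5) holds.*
2. *There is a pair $(p,\lambda)$ as in Theorem 5.1.*
3. *$\liminf_{\tau\downarrow0}\tau^{-1}\big(\mathcal J(\bar u+\tau h)-\mathcal J(\bar u)\big)\ge0$ for all $h\in U$.*

*Proof.* Only the implication from 2 to 3 remains to be shown. By hypothesis, $\mathcal C=\{v\in L^2(\Sigma;\mathbb R^3): v\in C\text{ a.e.}\}$. Moreover, $\bar Dv:=\mathbf 1_{\Sigma_{\rm a}}j_cv^\perp/|\bar E|$ defines a bounded multiplication operator, and $q(K,v)=\langle K,\bar Dv\rangle$. We denote polar cones by the superscript $\circ$.

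*Step 1: a linearized problem.* Let $V:=H_0(\operatorname{curl})$ and $V_C:=\{v\in V:v(x)\in C(x)\text{ a.e.}\}$. For $w\in L^2(\Omega;\mathbb R^3)$, let $\operatorname{curl}^*w\in V^*$ be the functional $v\mapsto\int_\Omega w\cdot\operatorname{curl}v$. Then $w\in H(\operatorname{curl})$ exactly when $\operatorname{curl}^*w\in L^2$, and in that case $\operatorname{curl}^*w=\operatorname{curl}w$.

Define an operator $\mathcal B$ in $X$ by declaring $(r_1,r_2)\in\mathcal B(v,w)$ if

$$
v\in V_C,\qquad\mu r_2=\operatorname{curl}v,\qquad\xi:=\epsilon r_1+\operatorname{curl}^*w\in V_C^\circ,\qquad\xi(v)=0 .
$$

This operator is monotone, since $\xi$ lies in the normal cone to $V_C$ at $v$ and the curl terms cancel. It is maximal because $I+\mathcal B$ is onto. Indeed, given $(f_1,f_2)\in X$, let $v$ minimize

$$
\int_\Omega\Big(\frac\epsilon2|v|^2+\frac1{2\mu}|\operatorname{curl}v|^2-\epsilon f_1\cdot v-f_2\cdot\operatorname{curl}v\Big)
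$$

over $V_C$, and put $w:=f_2-\mu^{-1}\operatorname{curl}v$. Then $(f_1,f_2)\in(I+\mathcal B)(v,w)$.

For $a\in C_c^\infty((0,T),L^2(\Omega;\mathbb R^3))$, Kato's theorem gives a Lipschitz solution $(v,w)$ of $z_t+\mathcal Bz\ni(\epsilon^{-1}a,0)$ with $z(0)=0$. Thus $v\in L^2((0,T),V)$, and there is $\xi\in L^2((0,T),V^*)$ such that, for a.e. $t$,

$$
\epsilon v_t-\operatorname{curl}^*w+\xi=a,\quad\mu w_t+\operatorname{curl}v=0,\quad v\in V_C,\quad\xi\in V_C^\circ,\quad\xi(v)=0. \tag{5.4}
$$

Write $Ra:=v$. By monotonicity,

$$
\|(Ra-Ra')(t)\|_{L^2(\Omega)}\le c\int_0^t\|a-a'\|_{L^2(\Omega)}\,ds. \tag{5.5}
$$

Hence $R$ extends to all $a\in L^2(\Sigma;\mathbb R^3)$, and (5.5) remains valid.

*Step 2: approximation by variations.* We claim that for every $a\in L^2(\Sigma;\mathbb R^3)$ there are $z_k=(v_k,w_k)\in Z$ and $\zeta_k\in L^\infty(\Sigma;\mathbb R^3)$, with $v_k\in C$ and $\zeta_k\in C^\circ$ a.e., such that

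$$
\|v_k-Ra\|+\|Lz_k+(j_c\zeta_k-a,0)\|+\Gamma_{\rm b}(v_k,\zeta_k)\to0. \tag{5.6}
$$

Such fields satisfy $\zeta_k\in\mathcal T$, $\zeta_k=0$ on $\Sigma_{\rm a}$, and $\Gamma_{\rm b}(v_k,\zeta_k)=-\langle j_c\zeta_k,v_k\rangle$.

By a diagonal argument, it suffices to treat smooth $a$ as in Step 1. Extend $a,v,w,\xi$ by zero to $t<0$ and convolve them with a nonnegative mollifier supported in $(0,\delta)$. The resulting functions $a^\delta,v^\delta,w^\delta,\xi^\delta$ are smooth in time and vanish at $t=0$. They satisfy (5.4) except for its last relation. As $\delta\downarrow0$, we have $a^\delta\to a$ in $L^2(\Sigma)$, $v^\delta\to v$ in $L^2((0,T),V)$ and $\xi^\delta\to\xi$ in $L^2((0,T),V^*)$. In particular, $\int_0^T\xi^\delta(v^\delta)\,dt\to0$.

Fix $\delta$. The convex cone

$$
\{j_c\zeta:\ \zeta\in L^\infty(\Omega;\mathbb R^3),\ \zeta(x)\in C(x)^\circ\text{ a.e.}\}\subset V^*
$$

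has polar $V_C$. By the bipolar theorem [8, Chapter V], it is dense in $V_C^\circ$. Interpolate $\xi^\delta$ piecewise affinely in time and approximate the nodal values by elements of this cone. This gives bounded fields $\zeta_k\in C^\circ$ with $\zeta_k(0)=0$ and $j_c\zeta_k\to\xi^\delta$ in $H^1((0,T),V^*)$.

Define $r_k$ through the Riesz isomorphism of $V$:

$$
r_k+\operatorname{curl}^*\operatorname{curl}r_k=j_c\zeta_k-\xi^\delta .
$$

Then $r_k(0)=0$ and $r_k\to0$ in $H^1((0,T),V)$. The field $w_k:=w^\delta+\operatorname{curl}r_k$ satisfies

$$
\operatorname{curl}^*w_k=\epsilon v^\delta_t+j_c\zeta_k-a^\delta-r_k\in L^2(\Sigma;\mathbb R^3).
$$

Hence $(v^\delta,w_k)\in Z$ and

$$
L(v^\delta,w_k)+(j_c\zeta_k,0)=(a^\delta+r_k,\ \mu\operatorname{curl}\partial_tr_k)\to(a^\delta,0)\quad\text{in }Y.
$$

Also $\langle j_c\zeta_k,v^\delta\rangle\to\int_0^T\xi^\delta(v^\delta)\,dt$. A diagonal choice of $\delta$ and $k$ proves (5.6).

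*Step 3: the primal inequality.* Let $h\in U$. By (5.5), the map $a\mapsto h-\bar DRa$ is a contraction in an exponentially weighted $L^2$-norm. Apply Step 2 to its fixed point. Then

$$
b_k:=Lz_k+(j_c\zeta_k+\bar Dv_k,0)\to(h,0)\quad\text{in }Y .
$$

Let $\zeta_k^l$ be given by (5.3) with $v=v_k$. As $l\to\infty$, we have $b(z_k,\zeta_k+\zeta_k^l,0)\to b_k$ and $\Gamma(v_k,\zeta_k+\zeta_k^l)\to\Gamma_{\rm b}(v_k,\zeta_k)$. Lemma 3.3 and the Lipschitz continuity of $S$ therefore give

$$
\liminf_{\tau\downarrow0}\tau^{-1}\big\langle g,S(\bar f+\tau(h,0))-\bar y\big\rangle\ge\langle g,z_k\rangle-c\big(\Gamma_{\rm b}(v_k,\zeta_k)^{1/2}+\|b_k-(h,0)\|\big).
$$

By (c), $\langle K,j_c\zeta_k\rangle\le0$. Using (a), (d) and finally (b), we obtain

$$
\langle g,z_k\rangle\ge\langle p,Lz_k\rangle+\langle K,\bar Dv_k\rangle\ge\langle p,b_k\rangle\to\langle K,h\rangle=-\kappa(\bar u,h)_U .
$$

Assertion 3 follows from (4.6) by letting $k\to\infty$. ∎

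The final example shows that the sign condition (d) is not a consequence of the other relations.

**Example 5.5.** Use cylindrical coordinates $(r,\varphi,x_3)$. Let $\Omega$ be a ball containing the closure of the ring $\Omega_{\rm sc}:=\{1<r<2,\ |x_3|<1\}$. Take $\epsilon=\mu=1$ and $j_c=\mathbf 1_{\Omega_{\rm sc}}$. The current $J_0:=j_ce_\varphi$ is divergence-free in $\mathbb R^3$, so its Biot–Savart field $H_0$ satisfies $\operatorname{curl}H_0=J_0$. For $E_0=0$ and $\bar u=0$, the solution of (1.1) is the persistent state $(0,H_0,J_0)$. Here $\Sigma_{\rm b}=\Omega_{\rm sc}\times(0,T)$ and $\Sigma_{\rm a}=\emptyset$, so Theorem 5.4 applies.

Let $H_d:=H_0$ and $E_d:=\psi(r,x_3)e_\varphi$, where $\psi\ge0$ is smooth, nonzero and compactly supported in the ring. The pair $p=0$, $\lambda=-\langle E_d,\cdot\rangle$ satisfies (a), (b), (c), (e), (f) and the equalities of Corollary 5.2(ii). The control $\bar u=0$ also satisfies the system of [22].

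However, every solution of (a) and (b) has $\pi K=0$ and $Q=0$. The field $v:=tE_d$ is divergence-free and belongs to $W\cap\mathcal C$. By (5.2),

$$
\lambda(v)=-\frac{T^2}2\|E_d\|_{L^2(\Omega)}^2<0=q(K,v).
$$

Thus (d) fails for every choice of multipliers, and Theorem 5.1 shows that $\bar u=0$ is not a local minimizer.
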